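# Short Proofs of Two Smoothing Theorems for Convex Inequalities and Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Mangasarian treated inequalities and linear complementarity problems by replacing $\max\{x,0\}$ with $p(x,\alpha)=\frac1\alpha\log(1+e^{\alpha x})$. We give short proofs of their principal theorem for each problem. For a $P_0\cap R_0$ matrix, a solution of the smoothed complementarity equation is obtained from one fixed point on the unit ball, without derivatives, unbounded sequences or degree theory. For a solvable linear system, any minimizer of the smoothed residual is within $O(1/\alpha)$ of the solution set. The same holds for a convex system with a Slater point, if the solution set is bounded or the system is differentiable and satisfies an asymptotic constraint qualification. A Slater point alone makes every minimizer feasible for large $\alpha$. All error bounds that are used are proved.

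**Key Words:** Smoothing, error bounds, linear complementarity, fixed points.

## 1 Introduction

The function

$$p(x,\alpha)=\frac1\alpha\log(1+e^{\alpha x}),\qquad \alpha>0, \tag{1}$$

is a smooth substitute for $x_+=\max\{x,0\}$. Chen and Mangasarian [3] used it to turn a system of inequalities into an unconstrained minimization problem, and a linear complementarity problem (LCP) into a smooth equation. Their paper does not designate a main theorem, but it has a principal result for each problem. For inequalities, a minimizer is an approximate solution and, given a Slater point, is exact for large $\alpha$ [3, Theorems 2.3, 2.4 and 3.2]. For an LCP with a $P_0\cap R_0$ matrix, the smooth equation is solvable [3, Theorem 4.2]. We prove both results in full, starting from the following facts.

**Lemma 1.1** ***Properties of $p(x,\alpha)$, $\alpha>0$***

1. *$p(\cdot,\alpha)$ is continuous and strictly increasing, and $p(0,\alpha)=\frac{\log 2}{\alpha}$.*
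2. *$x_+<p(x,\alpha)\le x_++\frac{\log 2}{\alpha}$.*
3. *$p(x,\alpha)\le e^{\alpha x}/\alpha$.*

**Proof** Part 1 is clear. For part 2, take logarithms in $e^{\alpha x_+}<1+e^{\alpha x}\le 2e^{\alpha x_+}$. For part 3, use $\log(1+t)\le t$. □

The existence proof in [3] minimizes a merit function and bounds its level sets by normalizing an unbounded sequence. It then factors the gradient and appeals to a characterization of $P_0$ matrices from [5]. Related existence theorems have been proved by degree theory [7, 4], or by solving truncated problems and examining what happens as the truncation grows [6, 15, 9]. For inequalities, [3] relies on the error bounds of Hoffman [8], Robinson [11] and Mangasarian [10].

Our main simplification is in Section 4. We shrink $R^n$ onto the open unit ball and observe that the rescaled smoothing map extends continuously to the boundary, where the smoothing vanishes. One fixed point then finishes the proof. Homogenizing variables [1] and radial retraction [13] are known devices. Our contribution is to combine them with $p$ so that a single ball suffices. Sections 2 and 3 give self-contained proofs for linear and convex inequalities. There we streamline the ideas of [3, 8, 10, 11] and claim no new method. Section 5 compares the proofs.

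Scalar functions act componentwise on vectors. An unsubscripted norm is Euclidean, and $\beta\in\{1,2\}$ indexes the $l_1$ and $l_2$ norms. The $i$th row of $A$ is $A_i$, gradients are row vectors, and $\mathbf 1$ is a vector of ones. The principal submatrix of $M$ indexed by $J$ is $M_{JJ}$, with determinant 1 when $J$ is empty.

## 2 Linear Inequalities

For $g:R^n\to R^m$, let $X=\{x\mid g(x)\le0\}$ and consider

$$\min_{x\in R^n}\ \|p(g(x),\alpha)\|_\beta^\beta . \tag{2}$$

As in [3], the results concern an arbitrary solution $x(\alpha)$ of (2), whenever one exists. The first lemma is the comparison argument of [3], arranged to give approximation and exactness together. It requires no assumption on the form of $g$.

**Lemma 2.1** ***Residual of a minimizer*** *Let $g(\hat x)\le-\delta\mathbf 1$ for some $\hat x$ and $\delta\ge0$. Then*

$$\|g(x(\alpha))_+\|_\beta\le m^{1/\beta}\,\frac{\log2}{\alpha}.$$

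*If $\delta>0$, then $x(\alpha)\in X$ for all $\alpha\ge\frac1\delta\log\frac{m^{1/\beta}}{\log 2}$.*

**Proof** Comparing $x(\alpha)$ with $\hat x$ gives

$$\|p(g(x(\alpha)),\alpha)\|_\beta\le m^{1/\beta}p(-\delta,\alpha). \tag{3}$$

The first claim follows from parts 1 and 2 of Lemma 1.1. For $\delta>0$ and $\alpha$ as stated, the right side of (3) is at most $m^{1/\beta}e^{-\alpha\delta}/\alpha\le p(0,\alpha)$. Thus $p(g_i(x(\alpha)),\alpha)\le p(0,\alpha)$ for every $i$, and so $g(x(\alpha))\le0$. □

For the rest of this section, $g(x)=Ax-b$. The next proof is Hoffman's nearest point argument [8] in sequential form. Unlike the proof in [2], it uses no duality.

**Lemma 2.2** ***Error bound*** *There is a constant $\mu_\beta(A)$ such that, for every $b$ with $X\ne\emptyset$ and every $x$,*

$$\min_{y\in X}\|x-y\|_\beta\le\mu_\beta(A)\,\|(Ax-b)_+\|_\beta . \tag{4}$$

**Proof** By equivalence of norms we may take $\beta=2$. If no constant works, there are $b^k$ and $x^k$, with $x^k$ at distance $r_k>0$ from its nearest point $y^k$ in $X_k=\{y\mid Ay\le b^k\}$, such that

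$$\|(Ax^k-b^k)_+\|/r_k\to0.$$

Along a subsequence, the unit vectors $u^k=(x^k-y^k)/r_k$ converge to some $u$, and the set $J$ of constraints active at $y^k$ is fixed. For $i\in J$ we have $A_iu^k=(A_ix^k-b_i^k)/r_k$, so $A_iu\le0$. Hence, for each $k$, $y^k+tu\in X_k$ for small $t>0$. Since $y^k$ is the nearest point, $u^Tu^k\le0$. This contradicts $u^Tu^k\to1$. □

**Theorem 2.1** *Let $X=\{x\mid Ax\le b\}$ be nonempty, and let $x(\alpha)$ solve (2).*

*(i) For any constant $\mu_\beta(A)$ satisfying (4), there is an $\bar x\in X$ with*

$$\|x(\alpha)-\bar x\|_\beta\le\mu_\beta(A)\,m^{1/\beta}\,\frac{\log2}{\alpha}.$$

*(ii) If $X$ has nonempty interior, there is an $\bar\alpha>0$ such that $x(\alpha)\in X$ whenever $\alpha\ge\bar\alpha$.*

**Proof** For (i), combine (4) with Lemma 2.1 for $\delta=0$.

For (ii), delete the zero rows of $A$. Their inequalities hold everywhere, and they add only a constant to the objective of (2). If no row remains, $X=R^n$. Otherwise an interior point of $X$ satisfies the remaining inequalities strictly, and Lemma 2.1 applies with $\delta>0$. □

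## 3 Convex Inequalities

Now let each $g_i$ be convex and continuous on $R^n$. A *Slater point* is an $\hat x$ with $g(\hat x)<0$. For unbounded $X$, [3] also assumes the asymptotic constraint qualification of [10], without restating it. We take that condition in the following form.

**Asymptotic constraint qualification** *Let $g$ be differentiable. Consider any nonempty index set $J$ and any sequence $y^k\in X$ such that $g_i(y^k)=0$ for $i\in J$ and the gradients $\nabla g_i(y^k)$, $i\in J$, are linearly independent. Put $a_i^k=\nabla g_i(y^k)$ if this sequence of gradients is bounded, and $a_i^k=\nabla g_i(y^k)/\|\nabla g_i(y^k)\|$ otherwise. For every accumulation point $(a_i)_{i\in J}$ of $(a_i^k)_{i\in J}$, there must be a $z$ such that $a_iz\ge0$ when $g_i$ is affine and $a_iz>0$ when it is not.*

The unbounded case uses two textbook facts [12, Sections 28 and 17].

- *Karush–Kuhn–Tucker conditions.* If $g$ is convex and differentiable with a Slater point, and $y$ is the point of $X$ nearest to $x$, then $(x-y)^T$ is a nonnegative combination of the gradients active at $y$.
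- *Carathéodory's theorem.* A nonzero nonnegative combination of finitely many vectors is a nonnegative combination of a linearly independent subset of them.

**Theorem 3.1** *Let $g$ be convex and continuous with a Slater point, and let $x(\alpha)$ solve (2).*

*(i) Suppose that $X$ is bounded, or that $g$ is differentiable and satisfies the asymptotic constraint qualification. Then there is a constant $C_\beta$, depending only on $g$, such that for every $\alpha>0$ some $\bar x\in X$ satisfies*

$$\|x(\alpha)-\bar x\|_\beta\le C_\beta\,m^{1/\beta}\,\frac{\log2}{\alpha}.$$

*(ii) With no further assumption, there is an $\bar\alpha>0$ such that $x(\alpha)\in X$ whenever $\alpha\ge\bar\alpha$.*

**Proof** Choose $\hat x$ and $\delta>0$ with $g(\hat x)\le-\delta\mathbf 1$. Lemma 2.1 gives (ii). It also gives (i), once we find a constant $C_\beta$ with

$$\min_{y\in X}\|x-y\|_\beta\le C_\beta\|g(x)_+\|_\beta\qquad\text{for all }x. \tag{5}$$

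*Bounded case.* Following Robinson [11], put $\rho=\max_i g_i(x)_+$ and $y=(\delta x+\rho\hat x)/(\delta+\rho)$. Convexity gives $y\in X$, and $x-y=\frac\rho\delta(y-\hat x)$. Thus (5) holds with $C_\beta=\frac1\delta\max_{v\in X}\|v-\hat x\|_\beta$.

*Differentiable case.* We repeat the proof of Lemma 2.2 with a small change of direction. Again take $\beta=2$. If (5) fails for every constant, there are $x^k$ at distance $r_k>0$ from their nearest points $y^k\in X$ such that $\varepsilon_k=\|g(x^k)_+\|/r_k\to0$. By the two facts above, the unit vector $u^k=(x^k-y^k)/r_k$ is a nonnegative combination of linearly independent gradients active at $y^k$.

Pass to a subsequence on which their index set $J$ is fixed, each $\|\nabla g_i(y^k)\|$ is bounded or tends to infinity, $u^k\to u$, and $a_i^k\to a_i$ for $i\in J$. By convexity,

$$\nabla g_i(y^k)u^k\le g_i(x^k)/r_k\le\varepsilon_k\qquad(i\in J),$$

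so $a_iu\le0$. Take $z$ from the constraint qualification, and let $d=u-tz$ with $t>0$ small enough that $d^Tu>0$. For nonaffine $g_i$ we have $a_id<0$, and for affine $g_i$ we have $a_i^kd=a_id\le0$. Hence $a_i^kd\le0$ for all $i\in J$ and all large $k$. Since $(u^k)^T$ is a nonnegative combination of the $a_i^k$, it follows that $d^Tu^k\le0$. This contradicts $d^Tu^k\to d^Tu>0$. □

## 4 The Linear Complementarity Problem

For $M\in R^{n\times n}$ and $q\in R^n$, $LCP(M,q)$ asks for an $x$ with $0\le x\perp Mx+q\ge0$. Its smoothing in [3] is

$$x=p(x-Mx-q,\alpha). \tag{6}$$

Multiplying by $\alpha$, exponentiating and dividing by $e^{\alpha x}$ turns (6) into the equivalent equation

$$e^{-\alpha x}+e^{-\alpha(Mx+q)}=\mathbf 1. \tag{7}$$

We write $M\in P_0$ if all principal minors of $M$ are nonnegative, and $M\in R_0$ if $LCP(M,0)$ has only the zero solution. The one outside result needed is Brouwer's theorem: a continuous map of a closed ball in $R^n$ into itself has a fixed point.

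**Theorem 4.1** ***Existence of solution*** *If $M\in P_0\cap R_0$, then (7) has a solution for every $q\in R^n$ and $\alpha>0$.*

**Proof** For $\|z\|\le1$, write $s=1-\|z\|$ and define

$$T(z)=\begin{cases}s\,p\!\left(\dfrac{z-Mz}{s}-q,\ \alpha\right)&\text{if }s>0,\\[2mm](z-Mz)_+&\text{if }s=0.\end{cases}$$

By part 2 of Lemma 1.1, each component of $T(z)$ is within $s\frac{\log2}{\alpha}$ of the corresponding component of $(z-Mz-sq)_+$. Hence $T$ is continuous on the closed unit ball. Let $z$ be a fixed point of $T/\max\{1,\|T\|\}$. Then

$$T(z)=(1+\lambda)z,\qquad\text{where } 1+\lambda=\max\{1,\|T(z)\|\}.$$

If $\|z\|<1$, then $\lambda=0$, and dividing $T(z)=z$ by $s$ shows that $x=z/s$ solves (6).

If $\|z\|=1$, then $(1+\lambda)z=(z-Mz)_+$. Since $v=w_+$ means $0\le v\perp v-w\ge0$, this says that

$$0\le z\perp(M+\lambda I)z\ge0. \tag{8}$$

For $\lambda=0$, this contradicts $M\in R_0$. For $\lambda>0$, it gives $(M_{JJ}+\lambda I)z_J=0$ on the support $J$ of $z$. That is impossible, because $M\in P_0$ implies

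$$\det(M_{JJ}+\lambda I)=\sum_{K\subseteq J}\lambda^{|J|-|K|}\det M_{KK}\ge\lambda^{|J|}>0.\qquad\square$$

**Remark 4.1** The hypothesis on $M$ serves only to exclude (8). The proof therefore applies whenever $M+\lambda I\in R_0$ for all $\lambda\ge0$, that is, whenever all Pareto eigenvalues of $M$ in the sense of [14] are positive. This includes every nonnegative matrix with a positive diagonal, whether or not it is in $P_0$. Also, $p(\cdot,\alpha)$ may be replaced in (6) by any continuous function whose difference from the plus function is bounded. Degree theory gives these extensions as well, and we do not claim them as new.

**Remark 4.2** For a reader who prefers to avoid Brouwer's theorem, the determinant expansion also shortens the variational proof of [3]. Let $h(x)=x-p(x-Mx-q,\alpha)$, which differs from $\min\{x,Mx\}$ by a bounded amount. Since $M\in R_0$, homogeneity and compactness of the unit sphere give $\|\min\{x,Mx\}\|\ge c\|x\|$ for some $c>0$. Thus $\|h\|^2$ attains its minimum, and there $\nabla h^Th=0$. Now $\nabla h=I-D+DM$, where $D$ is diagonal with entries $d_i\in(0,1)$. Expanding by rows,

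$$\det\nabla h=\sum_{K\subseteq\{1,\dots,n\}}\det M_{KK}\prod_{i\in K}d_i\prod_{i\notin K}(1-d_i)>0.$$

Hence $h=0$ at the minimizer.

## 5 Comparison of Proofs

Table 1 lists the steps in the existence proofs. The proof of Theorem 4.1 needs no a priori bound on solutions and never differentiates $p$. Its cost, relative to [3], is one use of Brouwer's theorem. It is the simplest proof of this result known to us.

| *Step* | *Proof in [3]* | *Degree method, as in [4]* | *Theorem 4.1* |
|---|---|---|---|
| Control at infinity | Normalized unbounded sequence | Normalized unbounded sequence | Continuity of $T$ |
| Source of a solution | Minimizer and factored gradient | Homotopy invariance | One fixed point |
| Matrix argument | Characterization of $P_0$ from [5] | Nonvanishing of a degree | One determinant expansion |

**Table 1** Ingredients of the existence proofs

For inequalities the gain is more modest. One estimate, (3), gives both approximation and exactness, with an explicit threshold for $\alpha$. One nearest point argument serves for both the linear and the asymptotic error bound. We do not claim that these two proofs are substantially simpler than the best existing proofs of the individual bounds.
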